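# Noise Floor and Optimal Stopping for Least Squares Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rank-adaptive matrix completion adds outer products until the next one appears to fit only noise. With complete data, the singular value decomposition tells us when this happens. With missing entries, the least squares (LS) fit is not spectral and its factors can be arbitrarily ill-conditioned. For real Gaussian noise and fixed ranks, we prove that the globally optimal, unregularized LS residual of an $m\times n$ matrix equals the noise energy plus the value of a deterministic variational problem, up to $o(m+n)$. The signal is any fixed-rank matrix whose noiseless residual is $O(m+n)$. The mask must satisfy a leverage condition, which holds for supersets of random masks of sufficiently large polylogarithmic degree and for masks with few rectangular holes. For every such mask, we determine how much noise one outer product absorbs. For incoherent signals of bounded aspect ratio, we obtain two further results. On supersets of random masks, we find the sharp penalty for rank selection when the signal is strong. On random masks, we find the phase transition and the observed-entry error for arbitrary singular values, and show that the Gavish–Donoho constant $4/\sqrt3$ gives the optimal stopping rule for square matrices.**

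***Index Terms*—Matrix completion, sum of outer products, rank selection, nonconvex least squares, phase transition.**

## I. Introduction

Matrix completion estimates a low-rank matrix from some of its entries. In applications the entries are noisy and the rank is unknown, so a method must also decide how many components to keep.

For complete data this decision is well understood. The best rank-$k$ fit is a truncated singular value decomposition (SVD). In unit Gaussian noise, a superfluous component lowers the squared residual by about $(\sqrt m+\sqrt n)^2$. A true component rises above this floor at a known strength [3] and becomes worth keeping at a larger known strength [4].

One approach to incomplete data fills the missing entries with zeros. This gives sharp results for spectral estimators under random sampling [5]–[9]. However, zero filling turns strong components into additional noise, and it is biased when the sampling is not uniform.

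A second approach minimizes the residual on the observed entries. This problem is NP-hard even in rank one [10]. Sharp error constants are known for related estimators under uniform sampling, with strong, well-conditioned signals and the correct rank [11]. Near-optimal bounds hold for arbitrary designs [12], and chi-square rank tests are available in fixed dimension [13]. None of these results says how much an extra outer product gains in high dimension.

Rank-one methods [1], [2] need that quantity in order to stop. Wang, Li, So and Zoubir [1] terminate their algorithm, AROMC, on the premise that fitted outer products behave like singular components. They observe that stopping below the true rank can outperform LS with the true rank. Their theory shows that the residual decreases, but it also decreases on pure noise.

In this paper we determine the behavior of the LS optimum itself, for fixed ranks and with no constraint on the factors. The contributions are as follows:

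1. We prove a deterministic formula for the optimal residual. It holds for all masks of small leverage number and all fixed-rank signals with noiseless residual $O(m+n)$, without incoherence (Theorem 1).
2. We compute the rank-one noise floor of each such mask as the value of a concave program (Theorem 2).
3. For strong incoherent signals of bounded aspect ratio, we show that each component beyond the true rank gains $(1+o(1))(\sqrt m+\sqrt n)^2$ on every mask containing a pseudorandom one (Theorem 3).
4. For pseudorandom masks and incoherent signals of bounded aspect ratio, we find the residual decrements, observed-entry errors and optimal stopping threshold, for arbitrary singular values (Theorem 4).

Section II gives notation and background, and Section III introduces the deterministic problem. The results are stated in Section IV and illustrated in Section V. Section VI concludes. Proofs are in the Appendix.

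## II. Preliminaries

### A. Notations

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_a(X)$ is the $a$th singular value. For a nonempty mask $\Omega\subseteq[m]\times[n]$, the subscript $\Omega$ restricts the Frobenius norm or inner product to $\Omega$.

We regard $\Omega$ as a bipartite graph on $N=m+n$ vertices. Rows are $i$, columns are $j$, general vertices are $x,y,z$, and $x\sim y$ denotes an observed entry.

We observe $Y=X+G$ on $\Omega$. Here $X$ has rank $r$, and $G$ has independent $\mathcal N(0,1)$ entries, written $g_{xy}=g_{yx}$. Both $X$ and $\Omega$ are fixed independently of $G$. For noise variance $\sigma^2$, apply the results to $Y/\sigma$.

Limits are taken as $N\to\infty$ with all ranks fixed, and constants may depend on the ranks. In Theorems 2–4, limits of random quantities hold in probability. We call $X$ *incoherent* if every row of its two singular vector matrices has squared norm $O(1/N)$.

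A mask is *pseudorandom with density $q$* if its indicator matrix satisfies
$$\|1_\Omega-q\mathbf 1\mathbf 1^T\|_2\le\eta qN,\qquad \eta\log^3N\to0,\qquad qN/\log^3N\to\infty .$$
We take $\eta>0$. Independent sampling with probability $q\gg\log^6N/N$ has this property with high probability, since the norm is $O(\sqrt{qN})$ [24].

### B. Related Works

The optimal residuals with and without noise are
$$e_k=\inf_{\operatorname{rank}M\le k}\|Y-M\|_\Omega^2,\qquad e_k^0=\inf_{\operatorname{rank}M\le k}\|X-M\|_\Omega^2 .$$
Factorization methods aim at $e_k$, and the first step of AROMC aims at $e_1$. The infimum need not be attained. An *LS fit* $M_k$ is therefore any matrix of rank at most $k$ with residual $e_k+o(N)$.

For $0<\beta\le1$, define
$$\lambda(\theta)^2=\begin{cases}\theta^2+1+\beta+\beta/\theta^2,&\theta>\beta^{1/4},\\(1+\sqrt\beta)^2,&\theta\le\beta^{1/4},\end{cases}\qquad
L(\theta)=\begin{cases}1+\beta+3\beta/\theta^2,&\theta>\beta^{1/4},\\ \theta^2+(1+\sqrt\beta)^2,&\theta\le\beta^{1/4}.\end{cases}$$
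With complete data and $m/n\to\beta$, a signal singular value $\theta\sqrt n$ is observed near $\lambda(\theta)\sqrt n$ [3]. Keeping it costs squared error $nL(\theta)$, while discarding it costs $n\theta^2$. The costs agree at
$$\theta_*^2=\tfrac12\Big(1+\beta+\sqrt{\beta^2+14\beta+1}\Big).$$
This gives the threshold $\lambda_*=\lambda(\theta_*)$, which is $4/\sqrt3$ for $\beta=1$ [4].

## III. Proposed Deterministic Problem

Write $X_{ij}=u_i^{*T}v_j^*$ and $M_{ij}=u_i^Tv_j$, with factors in $\mathbb R^r$ and $\mathbb R^k$, respectively. Put $\ell=k+r$. A *configuration* $f$ consists of the vectors $f_i=(u_i,u_i^*)$ and $f_j=(v_j,-v_j^*)$ in $\mathbb R^\ell$. Only their first $k$ coordinates are free, and $(M-X)_{ij}=f_i^Tf_j$. Thus
$$e_k=\|G\|_\Omega^2+\inf_f\{E(f)-2H(f)\},\qquad E(f)=\sum_\Omega(f_i^Tf_j)^2,\quad H(f)=\sum_\Omega g_{ij}f_i^Tf_j. \tag{1}$$

A *state* is the list of means $\mu_x$ and covariances $C_x$ of the vectors in a random configuration. Each $C_x$ vanishes outside its leading $k\times k$ block. Define
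$$\Sigma_x=\mu_x\mu_x^T+C_x,\qquad A_x=\sum_{y\sim x}\Sigma_y,\qquad \pi_x=\operatorname{tr}(\Sigma_xA_x),$$
$$\mathcal E=\sum_\Omega\operatorname{tr}(\Sigma_i\Sigma_j),\qquad \mathcal H=\sum_x\|C_x^{1/2}A_x^{1/2}\|_* .$$
The state is *diffuse* if $\operatorname{tr}(C_x\Sigma_y)\le(1+\pi_y)/\log N$ whenever $x\sim y$. The deterministic problem is
$$\Phi_k=\inf\{\mathcal E-2\mathcal H:\text{ the state is diffuse}\}. \tag{2}$$

Two parameters describe the mask. The *leverage number* $\tau_\ell(\Omega)$ is the least $\tau$ with the following property. For every family of positive semidefinite $\ell\times\ell$ matrices $\Sigma_x$, there are numbers $s_x\ge0$ such that
$$\sum_xs_x\le\tau,\qquad \Sigma_x\preceq s_xA_y\quad\text{whenever }x\sim y. \tag{3}$$
The *width* is
$$w(\Omega)=\max_p\sum_x\Big(\sum_{y\sim x}p_{xy}\Big)^{1/2},$$
where $p$ ranges over probability distributions on $\Omega$. By Cauchy–Schwarz, $w\le\sqrt m+\sqrt n$, with equality exactly when some $p$ has uniform row and column marginals.

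The term of $\mathcal H$ at $x$ is at most $\sqrt{k\pi_x}$, and $\sum_x\pi_x=2\mathcal E$. Hence every state satisfies
$$\mathcal H\le\sum_x\sqrt{k\pi_x}\le w\sqrt{k\mathcal E}\le\sqrt{2kN\mathcal E}. \tag{4}$$

**Remark 1.** Problem (2) is a zero-temperature functional of Thouless–Anderson–Palmer type [14]. Our construction of configurations from states adapts the cavity and message-passing recursions of that literature; see [15].

**Remark 2.** The $s_x$ are sensitivities in the sense of [16]. For $\ell=1$, their total is governed by the chain length used in sparsification [17]. We use sensitivity sampling to control all configurations, including arbitrarily ill-conditioned ones.

## IV. Theoretical Analysis

### A. Basic Properties

Let $\operatorname{tri}(\Omega)$ be the greatest length of a sequence of observed entries $(i_a,j_a)$ such that $(i_b,j_a)\notin\Omega$ for all $b>a$.

**Proposition 1.** *The leverage number has the following properties.*

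1. *It is subadditive under unions of masks, and is at most $2\ell$ for a product set.*
2. *$\operatorname{tri}(\Omega)\le\tau_1(\Omega)\le2\operatorname{tri}(\Omega)$.*
3. *If $\Omega$ contains a pseudorandom mask, then $\tau_\ell(\Omega)=O(\eta N+1/q)=o(N/\log^3N)$.*

A mask with $b$ contiguous rectangular holes has at most $2b+1$ distinct rows, so $\tau_\ell=O(b+1)$. Part 3 covers independent sampling with arbitrary unknown probabilities $p_{ij}\ge q\gg\log^6N/N$.

We use two known results.

**Lemma 1** ([19, Theorem 2.10], [20]). *Let $W=\sum_eg_eW_e$, with independent standard Gaussian $g_e$ and Frobenius-orthogonal symmetric $d\times d$ matrices $W_e$. Suppose $\|\sum_eW_e^2\|_2\le\varsigma^2$ and $\max_e\|W_e\|_F\le v$. For each fixed $Z\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,*
$$W\preceq Z^{-1}+\sum_eW_eZW_e+c\sqrt{\varsigma v}\,(\log^{3/4}d+t)I,$$
*where $c$ is universal.*

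Indeed, [19] places the spectrum of $W-Z^{-1}-\sum_eW_eZW_e$ within this distance of the spectrum of its free counterpart. That counterpart is negative semidefinite by Lehner's formula [20].

**Lemma 2** ([21], [22]). *Any $P$ real polynomials of degree at most $D\ge1$ in $d$ variables realize at most $(cPD)^d$ sign vectors in $\{-,0,+\}^P$, where $c$ is universal.*

The next two propositions pass between configurations and states.

**Proposition 2.** *Suppose $\tau_{k+r}(\Omega)=o(N/\log^3N)$. With probability $1-O(N^{-5})$, for every configuration $f$ there is a diffuse state with*
$$\mathcal E\le E(f)+o(N+E(f)),\qquad \mathcal H\ge H(f)-o(N+E(f)).$$
*The errors are uniform in $f$ and $X$.*

**Proposition 3.** *For any mask and any diffuse state with $\mathcal E=O(N)$, there is a random configuration, depending on $G$ and auxiliary randomness, with*
$$\mathbb EE(f)=\mathcal E+o(N),\qquad \mathbb EH(f)\ge\mathcal H-o(N).$$

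**Theorem 1.** *If $\tau_{k+r}(\Omega)=o(N/\log^3N)$ and $e_k^0=O(N)$, then*
$$\mathbb E\,\big|e_k-\|G\|_\Omega^2-\Phi_k\big|=o(N).$$

The condition on $e_k^0$ is automatic for $k\ge r$, whatever the size or conditioning of $X$.

### B. Noise Floor and Rank Selection

**Theorem 2.** *Let $X=0$, $k\ge1$ and $\tau_k(\Omega)=o(N/\log^3N)$. Then*
$$e_0-e_1=w(\Omega)^2+o(N),\qquad e_0-e_k\le k\,w(\Omega)^2+o(N).$$
*The second relation is an equality if $m\asymp n$ and $w=(1-o(1))(\sqrt m+\sqrt n)$.*

**Theorem 3.** *Let $m\asymp n$, and let $\Omega$ be any mask containing a pseudorandom mask of density $q$. Let $X$ be incoherent with $q\sigma_r(X)/\sqrt N\to\infty$. For each fixed $k\ge r$, both $\|G\|_\Omega^2-e_k$ and $\|M_k-X\|_\Omega^2$ equal*
$$r(m+n)+(k-r)(\sqrt m+\sqrt n)^2+o(N).$$
*For $k<r$, we have $(e_k-e_r)/N\to\infty$.*

Under these hypotheses, fix $k_{\max}>r$ and minimize $e_k+\kappa k(\sqrt m+\sqrt n)^2$ over $k\le k_{\max}$. With probability tending to one, the minimizer is $r$ for fixed $\kappa>1$ and $k_{\max}$ for fixed $0<\kappa<1$. The critical penalty does not depend on the number or placement of the additional observations.

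### C. Recovery Error and Optimal Stopping

**Theorem 4.** *Let $m/n\to\beta\in(0,1]$, let $\Omega$ be pseudorandom with density $q$, and let $X$ be incoherent. Suppose each $\theta_a=\sigma_a(X)\sqrt{q/n}$ has a limit in $[0,\infty]$, where $\theta_a=0$ for $a>r$.*

1. *For each fixed $k\ge1$, $\;e_{k-1}-e_k=(1+o(1))\,n\lambda(\theta_k)^2$.*
2. *If $\theta_{k+1}$ is bounded, every LS fit satisfies*
$$\frac1n\|M_k-X\|_\Omega^2=\sum_{a\le k}L(\theta_a)+\sum_{a>k}\theta_a^2+o(1). \tag{5}$$
*Moreover, there are sets $I,J$ omitting $o(N)$ rows and columns such that $(q/n)\|(M_k-X)_{IJ}\|_F^2$ is at most the right side of (5).*
3. *Stopping at the first $k$ with $e_k-e_{k+1}\le\lambda_*^2n$ attains the smallest limiting observed-entry error among all fixed ranks.*

Thus arbitrarily strong components do not change the threshold for weak ones. If $\lim\theta_r<\theta_*$, this rule is strictly better than using the true rank.

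**Remark 3.** These theorems concern the LS optimum. They bound the residual of every algorithm from below, and their error formulas apply to any algorithm that comes within $o(N)$ of the optimum. We do not prove that AROMC or alternating minimization does so. On unobserved entries we prove only the stated upper bound, whose exceptional sets may depend on $X$.

## V. Examples

### A. Structured Masks

Remove an $\alpha n\times\alpha n$ block from an $n\times n$ matrix. By symmetry and concavity,
$$w=2\sqrt n\max_{0\le p\le1/2}\Big(\sqrt{\alpha p}+\sqrt{(1-\alpha)(1-p)}\Big).$$
The noise floor is $4n$ for $\alpha\le1/2$ and $2n(\sqrt\alpha+\sqrt{1-\alpha})^2$ for $1/2<\alpha<1$.

Some condition on the mask is necessary in Theorem 2. The diagonal mask has $w^2=4n$, but its entire noise energy is about $n$. Large holes with slanted or curved boundaries can also violate our condition.

### B. Comparison with Published Experiments

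Table II of [1] uses $m=n$, $r=n/50$, singular values $2^{r-a}$ and a signal-to-noise ratio of 10 dB. We assume $q=1/2$, the rate in its Fig. 2. Reading (5) as a prediction of whole-matrix error gives the following root mean square errors. PAM is the factorization method that is given the true rank in [1]. This finite-size comparison is only illustrative.

| $n$ | 300 | 400 | 500 | 600 |
|---|---|---|---|---|
| Predicted, true rank | 0.013 | 0.040 | 0.13 | 0.45 |
| PAM, reported | 0.013 | 0.040 | 0.13 | 0.44 |
| Predicted, optimal stopping | 0.011 | 0.029 | 0.085 | 0.26 |
| AROMC, reported | 0.012 | 0.031 | 0.091 | 0.28 |

## VI. Conclusion

For masks of small leverage number, fixed-rank LS completion in Gaussian noise is described by a deterministic variational problem. Solving it gives the rank-one noise floor. Under the additional hypotheses of Theorems 3 and 4, it also gives the critical rank penalty and the optimal stopping threshold. Growing ranks and algorithmic attainment of the optimum are not settled here.

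## Appendix

### A. Proof of Proposition 1

In (3) we may take $s_x\le1$. By compactness, upper bounds need only be proved for positive definite families. We treat rows; columns are symmetric.

*Part 1.* Adding edges increases each $A_y$, so the sum of valid choices of $s_x$ is valid for a union. For a product set, use $s_i=\operatorname{tr}(\Sigma_i(\sum_{i'}\Sigma_{i'})^{-1})$, summing over its rows.

*Part 2.* Among columns with a remaining neighbor, choose one whose remaining neighbors have the least total weight $B$. Give those rows $s_i=\Sigma_i/B$, remove them, and repeat. These values satisfy (3), and each round contributes one to their sum. The chosen columns, with one removed row each, form a sequence counted by $\operatorname{tri}(\Omega)$.

Conversely, give row $i_a$ of such a sequence weight $K^a$ and all other rows weight zero. Letting $K\to\infty$ forces $\liminf s_{i_a}\ge1$.

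*Part 3.* We use a reweighting in the style of [18]. For $\vartheta>\ell/m$, minimize
$$\log\det\Big(\sum_i\omega_i\Sigma_i\Big)-\vartheta\sum_i\log\omega_i\qquad\text{over }\omega\in(0,1]^m .$$
A minimizer exists because the first term is at least $(\ell/m)\sum_i\log\omega_i$ minus a constant. With $B=\sum_i\omega_i\Sigma_i$, optimality gives
$$\omega_i\operatorname{tr}(\Sigma_iB^{-1})\le\vartheta,\quad\text{with equality if }\omega_i<1. \tag{6}$$
Hence at most $\ell/\vartheta$ weights differ from one.

Change basis so that $B=I$, and let $\Omega_0\subseteq\Omega$ be pseudorandom. Then
$$\sum_j\Big\|\sum_{i:(i,j)\in\Omega_0}\omega_i\Sigma_i-qI\Big\|_F^2\le(\eta qN)^2\vartheta\ell. \tag{7}$$
So $A_j\succeq qI/2$ outside a set $\mathcal B$ of at most $4\eta^2N^2\vartheta\ell$ columns. The choice
$$s_i=1_{\{\omega_i<1\}}+\frac2q\operatorname{tr}(\omega_i\Sigma_i)+\sum_{j\in\mathcal B,\,j\sim i}\operatorname{tr}(\Sigma_iA_j^{-1})$$
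satisfies (3), and its total is at most $\ell/\vartheta+2\ell/q+\ell|\mathcal B|$. Take $\vartheta=1/(\eta N)$. If this is at most $\ell/m$, simply take all $s_i=1$. ∎

### B. Reduction to Few Cells

In Appendices B and C, let $\tau=\max\{1,\tau_\ell(\Omega)\}=o(N/\log^3N)$.

**Lemma 3.** *There are $e^{o(N)}$ compact sets of configurations, called cells and depending only on $\Omega$ and $X$, with two properties.*

1. *If $E(f)\le N^3$, some cell contains an $f'$ with $|f_i'^Tf_j'-f_i^Tf_j|\le N^{-10}$ on $\Omega$.*
2. *On each cell, $E$ takes values in an interval $[E_0,E_0+1]$ with $0\le E_0\le N^3$. The state of any random element of that cell is diffuse and has $\mathcal E\le E_0+o(N+E_0)$.*

*Proof. Step 1: sparsification.* Fix $f$ with $E(f)\le N^3$, write $A_y(f)=\sum_{x\sim y}f_xf_x^T$, and take $s_x$ from (3). Keep each vertex independently with probability $p_x=\min\{1,s_x\log^2N\}$, and give it weight $\omega_x=p_x^{-1/2}$.

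Every nondeterministic summand below is at most $A_y(f)/\log^2N$. The matrix Chernoff bound [23] and Markov's inequality therefore give a set $S$ with $|S|\le2\tau\log^2N$ and
$$\sum_{x\in S,\,x\sim y}\omega_x^2f_xf_x^T=\big(1\pm3/\sqrt{\log N}\big)A_y(f)\quad\text{for all }y,$$
in the semidefinite order. Outside $S$ we have $s_x<\log^{-2}N$.

Choose $\rho>0$ with $\rho\|f_x\|\le1/2$ for all $x$. Let $\xi$ consist of $\rho$ and, for $x\in S$, the weight $\omega_x$ and the free coordinates of $f_x$. Let $F_y$ stack $\rho I_\ell$ above the rows $\omega_xf_x^T$ with $x\in S$, $x\sim y$. Put $B_y=F_y^TF_y\succ0$.

For any $(S,\xi)$ with $\rho>0$, let $\mathcal F(S,\xi)$ be the set of configurations $h$ that take the values prescribed by $\xi$ on $S$ and satisfy
$$\begin{aligned}
\rho\|h_x\|&\le1&&\text{for all }x,\\
h_x^TB_y^{-1}h_x&\le4/\log^2N&&\text{for }x\notin S,\ y\sim x,\\
\|B_y^{-1/2}(A_y(h)+\rho^2I)B_y^{-1/2}-I\|_2&\le\epsilon:=8/\sqrt{\log N}&&\text{for all }y.
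\end{aligned}\tag{8}$$
This set is compact. For large $N$, our $f$ satisfies (8) with the right sides halved.

*Step 2: bounded coordinates.* The parameter $\xi$ is unbounded, so we discretize bounded functions of it. Define
$$a_y=F_yh_y,\qquad b_{xy}=F_yB_y^{-1}h_x,\qquad Q_y=F_yB_y^{-1}F_y^T.$$
Then $h_x^Th_y=b_{xy}^Ta_y$. If $\Pi$ projects onto the first $\ell$ coordinates, the three left sides of (8) are
$$\|\Pi a_x\|,\qquad\|b_{xy}\|^2,\qquad\Big\|\sum_{x\sim y}b_{xy}b_{xy}^T+Q_y\Pi Q_y-Q_y\Big\|_2. \tag{9}$$

The linear map $J_x(\xi):h_x\mapsto(a_x,(b_{xy})_{y\sim x})$ is injective, and its target has dimension at most $2N^2$. For our $f$, we have $\|a_x\|^2\le2N^3+1$ and $\|b_{xy}\|^2\le2$. Hence $\|J_xf_x\|\le N^2$.

The allowed values of $h_x$ are mapped onto an affine plane. Write the orthogonal projection onto that plane as $v\mapsto P_xv+o_x$. At our $\xi$, we have $\|o_x\|\le N^2$.

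For fixed $S$, consider all entries of $Q_y$, $P_x$ and $o_x$, together with those of $J_xf_x$ for $x\in S$. These are $N^{O(1)}$ rational functions of $\xi$, of degree $N^{O(1)}$. Their denominators are products of positive Gram determinants. Compare each function with every point of $N^{-20}\mathbb Z\cap[-N^2,N^2]$. By Lemma 2 there are $N^{O(|S|+1)}$ outcomes. Fix one representative parameter for each outcome.

Let $\xi'$ represent $\xi$. Each listed function changes by at most $N^{-20}$ between them. On $S$, let $f'$ take the values prescribed by $\xi'$. Elsewhere define it by
$$J_x(\xi')f_x'=P_x(\xi')J_x(\xi)f_x+o_x(\xi').$$
Then $\|J_x(\xi')f_x'-J_x(\xi)f_x\|\le N^{-15}$ for all $x$. By (9), $f'\in\mathcal F(S,\xi')$, and its observed products are within $N^{-10}$ of those of $f$.

The cells are the nonempty intersections of the representative sets with $\{E_0\le E\le E_0+1\}$, for $E_0=0,\dots,N^3$. Including the choices of $S$, there are $\exp(O(\tau\log^3N))=e^{o(N)}$ cells.

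*Step 3: states.* Let $h$ be random in a cell. Both $A_j(h)+\rho^2I$ and its mean $A_j+\rho^2I$ lie between $(1-\epsilon)B_j$ and $(1+\epsilon)B_j$. Thus
$$\mathcal E=\sum_j\mathbb E\,h_j^TA_jh_j\le\frac{1+\epsilon}{1-\epsilon}\mathbb EE(h)+\frac{2\epsilon}{1-\epsilon}N.$$
For $x\in S$ we have $C_x=0$. Otherwise $C_x\preceq8(A_y+\r^2I)/\log^2N$ for $y\sim x$, where $\r=\rho$. Since $\rho^2\operatorname{tr}\Sigma_y\le1$, the state is diffuse for large $N$. ∎

### C. Proof of Proposition 2

**Lemma 4.** *Let $f=f(G)$ be a bounded random configuration with $E(f)\le2N^3$. Its state satisfies $\mathbb EH(f)\le\mathcal H+o(N+\mathcal E)$.*

*Proof.* Take $s_x$ from (3) for the second moments of $f$, and set
$$\mathcal E_+=\mathcal E+N,\qquad \nu_x=1+\frac{N\pi_x}{\mathcal E_+}+\frac{Ns_x}\tau,\qquad T_x=(\Sigma_x/\nu_x)^{1/2}.$$
Let $\phi_x=T_x^\dagger f_x$. Then $f_x=T_x\phi_x$ almost surely, and $\mathbb E\|\phi\|^2\le\ell\sum_x\nu_x\le4\ell N$.

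Let $W$ have blocks $g_{xy}T_xT_y$ on the edges, so that $2H(f)=\phi^TW\phi$. We have
$$\|T_xT_y\|_F^2=\frac{\operatorname{tr}(\Sigma_x\Sigma_y)}{\nu_x\nu_y}\le\frac{s_x\pi_y}{\nu_x\nu_y},\qquad \sum_{y\sim x}\|T_xT_y\|_F^2\le\frac{\pi_x}{\nu_x}.$$
Lemma 1 therefore applies with $\varsigma^2=\mathcal E_+/N$ and $v^2=2\tau\mathcal E_+/N^2$.

Put $\bar\phi=\mathbb E\phi$. For any deterministic block diagonal $D\succ0$, choose $Z=D+\kappa\bar\phi\bar\phi^T$ with $\kappa=1/(4\ell Nv)$. Then
$$\phi^TZ^{-1}\phi\le(\phi-\bar\phi)^TD^{-1}(\phi-\bar\phi)+1/\kappa,\qquad \sum_e(\phi^TW_e\bar\phi)^2\le v^2\|\phi\|^2\|\bar\phi\|^2.$$

Use Lemma 1 with $t^2=10\log N$. Its upper bound is positive semidefinite, and its failure event contributes $o(1)$ because $|H|\le\|G\|_\Omega\sqrt{2N^3}$. Consequently,
$$2\mathbb EH\le\sum_x\Big[\operatorname{tr}(D_x^{-1}\operatorname{Cov}\phi_x)+\operatorname{tr}(D_xT_xA_xT_x)\Big]+O\Big(\Big(\frac{\tau\log^3N}N\Big)^{1/4}\sqrt{N\mathcal E_+}\Big).$$
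The error does not depend on $D$. Now use the identity
$$\inf_{D\succ0}\{\operatorname{tr}(D^{-1}P)+\operatorname{tr}(DQ)\}=2\|P^{1/2}Q^{1/2}\|_*$$
and $T_x(\operatorname{Cov}\phi_x)T_x=C_x$. The infimum of the sum is $2\mathcal H$. ∎

For each cell, apply Lemma 4 to a measurable maximizer of $H$. By Lemma 3, its state is diffuse and satisfies
$$\mathcal E\le E_0+o(N+E_0),\qquad \mathbb E\max H\le\mathcal H+o(N+E_0).$$
The maximum is $\sqrt{E_0+1}$-Lipschitz in $G$. Apply Gaussian concentration and a union bound over the $e^{o(N)}$ cells. With probability $1-N^{-5}$, every maximum exceeds its mean by at most $o(N+E_0)$.

Also $\|G\|_\Omega\le N$ with probability $1-O(N^{-5})$. On this event, the replacement in Lemma 3 changes $E$ and $H$ by $o(1)$. This proves the proposition when $E(f)\le N^3$.

If $E(f)>N^3$, then $|H(f)|\le E(f)/\sqrt N$, so the state $\mu=f$, $C=0$ suffices. ∎

Together with (4), Proposition 2 gives, uniformly in $f$,
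$$H(f)\le\sqrt{2kNE(f)}+o(N+E(f)). \tag{10}$$

### D. Proofs of Proposition 3 and Theorem 1

Write $C_x=R_xR_x^T$, where $R_x\in\mathbb R^{\ell\times k}$ has its last $r$ rows zero. Define
$$b_{xy}=R_x^T\mu_y,\qquad K_{xy}=R_x^TR_y,\qquad \gamma_{xy}=\|b_{xy}\|^2+\|K_{xy}\|_F^2=\operatorname{tr}(C_x\Sigma_y),$$
$$\Gamma_x=R_x^TA_xR_x=\sum_{y\sim x}(b_{xy}b_{xy}^T+K_{xy}K_{xy}^T).$$
Thus $\mathcal H=\sum_x\operatorname{tr}\Gamma_x^{1/2}$.

Fix $\epsilon\in(0,1)$. Call $x$ *active* if $\pi_x\le1/\epsilon$, and *passive* otherwise. For active $x$, this definition and diffuseness give, uniformly,
$$\sum_{y\sim x}\gamma_{xy}\le1/\epsilon,\qquad \|K_{xy}\|_F=o(1),\qquad \gamma_{xy}=o(1)\ \text{ if $y$ is active}. \tag{11}$$
Put $D_x=(\Gamma_x+\epsilon I)^{-1/2}$, and take independent $\zeta_x\sim\mathcal N(0,I_k)$, also independent of $G$.

For a vertex set $T$ and $x\notin T$, set $\psi_x^{t,T}=\zeta_x$ if $t=0$ or $x$ is passive. Otherwise set
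$$\psi_x^{t,T}=D_x\Big(\sqrt\epsilon\,\zeta_x+\sum_{y\sim x}g_{xy}h_{xy}^{t,T}\Big),\qquad
h_{xy}^{t,T}=\begin{cases}b_{xy}+K_{xy}\psi_y^{t-1,T\cup\{x\}},&y\notin T,\\ b_{xy},&y\in T\text{ passive},\\0,&y\in T\text{ active}.\end{cases}$$

By induction, $\psi_x^{t,T}$ involves no $\zeta_z$ with $z\in T$, and no noise entry incident to an active vertex of $T$. For active $x$ and $t\ge1$, it is therefore conditionally centered Gaussian, with covariance
$$D_x(\epsilon I+\widehat\Gamma_x)D_x,\qquad \widehat\Gamma_x=\sum_yh_{xy}h_{xy}^T.$$
Induction gives $\mathbb E\psi=0$ and $\mathbb E\psi\psi^T\preceq I$. With Minkowski's inequality and (11), it also bounds each moment uniformly for fixed $t$ and $\epsilon$. We need three further properties.

*(a) Removing a vertex has a vanishing effect.* For $z\notin T\cup\{x\}$ and fixed $t$,
$$\mathbb E\|\psi_x^{t,T}-\psi_x^{t,T\cup\{z\}}\|^2=o(1).$$
In the nontrivial case, the left side is at most $\epsilon^{-1}\sum_y\mathbb E\|h_{xy}^{t,T}-h_{xy}^{t,T\cup\{z\}}\|^2$. The term $y=z$ is $o(1)$ by (11). The other terms sum to $o(1)$ by induction on $t$.

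*(b) The recursion contracts.* For $\Delta=\psi_x^{t+1,T}-\psi_x^{t,T}$,
$$\mathbb E\Delta\Delta^T\preceq4(1+\epsilon^2)^{-t}I.$$
This holds at $t=0$. The induction step follows from
$$D_x\Big(\sum_yK_{xy}K_{xy}^T\Big)D_x\preceq D_x\Gamma_xD_x\preceq(1+\epsilon^2)^{-1}I.$$

*(c) Distinct vertices are asymptotically independent.* For bounded $t$ and $|T|$, and distinct $x,y\notin T$, the pair $(\psi_x^{t,T},\psi_y^{t,T})$ converges to two independent standard Gaussian vectors. The convergence holds in law and in each moment, uniformly over the vertices and $T$.

This is clear at $t=0$. Assume it at $t-1$, and let $x$ be active. Put
$$\Xi_z=h_{xz}h_{xz}^T-b_{xz}b_{xz}^T-K_{xz}K_{xz}^T.$$
The boundedly many terms with $z\in T$ are $o(1)$. For distinct $z,z'\notin T$, (11) and the induction hypothesis give
$$\mathbb E\|\Xi_z\|_F^2=o(\gamma_{xz}),\qquad \mathbb E\langle\Xi_z,\Xi_{z'}\rangle=o(\gamma_{xz}\gamma_{xz'}).$$
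Hence $\widehat\Gamma_x-\Gamma_x\to0$ in $L^2$.

By (a), we may replace the pair by $(\psi_x^{t,T\cup\{y\}},\psi_y^{t,T\cup\{x\}})$. Condition on everything except $\zeta_x$, $\zeta_y$ and the noise entries incident to the active members of $\{x,y\}$. The two vectors are then independent centered Gaussians whose covariances tend to $I$ in probability. This proves (c).

Now take $f_x=\mu_x+R_x\psi_x^{t,\emptyset}$. The product $f_i^Tf_j$ is bilinear in $(1,\psi_i)$ and $(1,\psi_j)$, and its coefficient matrix has squared Frobenius norm $\operatorname{tr}(\Sigma_i\Sigma_j)$. Thus (c) gives $\mathbb EE(f)=(1+o(1))\mathcal E$.

For active $x$, we have $\partial\psi_x^{t,\emptyset}/\partial g_{xy}=D_xh_{xy}^{t,\emptyset}$. Gaussian integration by parts, followed by (a)–(c), yields
$$\begin{aligned}\mathbb EH(f)&=\sum_{x\text{ active}}\sum_{y\sim x}\mathbb E\big\langle D_xh_{xy}^{t,\emptyset},\,b_{xy}+K_{xy}\psi_y^{t,\emptyset}\big\rangle\\
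&=\sum_{x\text{ active}}\operatorname{tr}(D_x\Gamma_x)+O\big(N\epsilon^{-3/2}(1+\epsilon^2)^{-t/2}\big)+o(N).\end{aligned}$$
Here $\operatorname{tr}(D_x\Gamma_x)\ge\operatorname{tr}\Gamma_x^{1/2}-k\sqrt\epsilon$. The passive vertices contribute at most $\sqrt{k\epsilon}\sum_x\pi_x=2\sqrt{k\epsilon}\,\mathcal E$ to $\mathcal H$. Let $N\to\infty$, then $t\to\infty$, then $\epsilon\to0$. A diagonal choice proves Proposition 3. ∎

*Proof of Theorem 1.* States with $C=0$ give $\Phi_k\le e_k^0=O(N)$. By (4), $\Phi_k\ge-2kN$, and near-optimal states have $\mathcal E=O(N)$. Put $\Delta=e_k-\|G\|_\Omega^2-\Phi_k$. Proposition 3 gives $\mathbb E\Delta\le o(N)$.

On the event of Proposition 2, (10) shows that any $f$ with $E(f)-2H(f)\le\Phi_k$ has $E(f)=O(N)$. That proposition then gives $\Delta\ge-o(N)$.

Off this event, $\Delta\ge-\|G\|_\Omega^2-O(N)$. Its probability is $O(N^{-5})$, so Cauchy–Schwarz gives $\mathbb E\max\{-\Delta,0\}=o(N)$. Hence $\mathbb E|\Delta|=o(N)$. ∎

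### E. Proof of Theorem 2

By (4), $\Phi_k\ge-kw^2$.

For the converse, choose positive edge weights of total mass $w^2$ whose marginals $\pi_x$ satisfy $\sum_x\sqrt{\pi_x}\ge w^2-1$. Maximize entropy among edge weights with these marginals. The maximizer is positive, so Lagrange multipliers give it the form $\alpha_i\alpha_j$ on $\Omega$. Take $s_x$ from (3) for the scalars $\alpha_x$. Then $\alpha_x\alpha_y\le s_x\pi_y$ on every edge.

For $k=1$, set $(\mu_x,C_x)=(0,\alpha_x)$ if $s_x\le1/\log N$, and $(\mu_x,C_x)=(\sqrt{\alpha_x},0)$ otherwise. This state is diffuse and has $\mathcal E=w^2$. Only $o(N)$ vertices are of the second kind, so Cauchy–Schwarz gives $\mathcal H\ge w^2-o(N)$. Hence $\Phi_1=-w^2+o(N)$.

Now suppose $m\asymp n$ and $w=(1-o(1))(\sqrt m+\sqrt n)$. Near equality in Cauchy–Schwarz makes both normalized marginals asymptotically uniform in total variation.

Set $\alpha_x$ to zero at the $o(N)$ vertices with $s_x>\log^{-2}N$ or $\pi_x>\sqrt{\log N}$. This removes mass $o(N)$, and therefore changes $\sum_x\sqrt{\pi_x}$ by $o(N)$. Every remaining edge has
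$$\alpha_i\alpha_j\le\log^{-3/2}N. \tag{12}$$
The state $\mu_x=0$, $C_x=\alpha_xI_k$ is diffuse, and both $\mathcal E$ and $\mathcal H$ equal $kw^2+o(N)$. Apply Theorem 1. ∎

### F. Tools for Pseudorandom Masks

Assume $m\asymp n$. Call a family $(\Sigma_x)$ *$\vartheta$-flat* if each $\Sigma_x$ is at most $\vartheta$ times the sum over its own side of the graph.

**Lemma 5.** *Let $\Omega_0\subseteq\Omega$ be pseudorandom. For every state there are sets $I,J$, omitting $o(N)$ vertices, such that*
$$\sum_{\Omega_0\cap(I\times J)}\operatorname{tr}(P_iP_j)=q\sum_{I\times J}\operatorname{tr}(P_iP_j)+o(\mathcal E) \tag{13}$$
*uniformly over $0\preceq P_x\preceq\Sigma_x$. For an $O(1/N)$-flat state, no vertices need be omitted.*

*Proof.* Add a small multiple of the identity to each $\Sigma_x$. It can be removed at the end along a subsequence with fixed $I,J$.

First suppose the family is $\vartheta$-flat. By dual changes of basis on rows and columns, arrange that $\sum_i\Sigma_i=\sum_j\Sigma_j=\Lambda$. On either side,
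$$\sum_x\|P_x\|_F^2\le\vartheta\sum_x\operatorname{tr}(\Lambda P_x)\le\vartheta\operatorname{tr}\Lambda^2.$$
The error in (13), with no omissions, is thus at most $\eta N\vartheta\,q\operatorname{tr}\Lambda^2$. Taking $P=\Sigma$ shows that $(1-\eta N\vartheta)q\operatorname{tr}\Lambda^2\le\mathcal E$. This proves (13) whenever $\eta N\vartheta\to0$.

In general, apply (6) on each side with $\vartheta=1/(N\sqrt\eta)$. The reweighted family is $\vartheta$-flat, its energy is at most $\mathcal E$, and it agrees with the original outside $2\ell N\sqrt\eta$ vertices. ∎

We record four consequences and related facts.

*Local second moments.* Choose $P_j=R_j\Pi_jR_j^T$ in (13), with $\Pi_j$ first the positive and then the negative spectral projector of the matrix below. This gives
$$\sum_{j\in J}\Big\|R_j^T\Big(\sum_{i\in I:(i,j)\in\Omega_0}\Sigma_i-q\sum_{i\in I}\Sigma_i\Big)R_j\Big\|_*=o(\mathcal E). \tag{14}$$
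The same holds for rows.

*Unobserved entries.* Taking $C=0$ gives, for every $M$ of rank at most $k$,
$$q\|(M-X)_{IJ}\|_F^2\le(1+o(1))\|M-X\|_\Omega^2. \tag{15}$$
For incoherent $X$, deleting $o(N)$ rows and columns changes each singular value by a factor $1-o(1)$. Therefore
$$e_k^0\ge(1-o(1))\,q\sum_{a>k}\sigma_a(X)^2. \tag{16}$$

*Discarding vertices.* Let $\chi(\gamma)=(\sqrt\gamma-1)_+^2$, which is convex, nondecreasing and 1-Lipschitz. Put $\Omega'=\Omega\cap(I\times J)$. If $\mathcal E=O(N)$, then
$$\mathcal E-2\mathcal H\ge\sum_{\Omega'}\big[(\mu_i^T\mu_j)^2-\operatorname{tr}(C_iC_j)\big]+\sum_{x\in I\cup J}\operatorname{tr}\chi(\Gamma_x)-kN-o(N). \tag{17}$$
Indeed, omitted vertices contribute $o(N)$ to $\mathcal H$ by Cauchy–Schwarz. On $\Omega'$, use
$$\operatorname{tr}(\Sigma_i\Sigma_j)=(\mu_i^T\mu_j)^2+\gamma_{ij}+\gamma_{ji}-\operatorname{tr}(C_iC_j).$$
On other edges, use $\operatorname{tr}(\Sigma_x\Sigma_y)\ge\gamma_{xy}$. Finally, $\gamma-2\sqrt\gamma\ge\chi(\gamma)-1$.

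*From residuals to errors.* Suppose $n^{-1}\inf_f(E-2sH)\to\varphi(s)$ for each $s$ near one, with $\varphi$ differentiable at one. Evaluate the objectives for $s=1\pm\epsilon$ at an LS fit, and let $\epsilon\to0$. This gives
$$H/n\to-\varphi'(1)/2,\qquad E/n\to\varphi(1)-\varphi'(1). \tag{18}$$
The infimum for general $s$ is $s^2$ times the infimum in (1) for the signal $X/s$.

Below, $\bar U$ and $\bar V$ collect the free coordinates of the means on $I$ and $J$. We identify $C_x$ and $R_x$ with their leading blocks, and write
$$C_I=\sum_{i\in I}C_i,\quad C_J=\sum_{j\in J}C_j,\quad S_I=\bar U^T\bar U+C_I,\quad S_J=\bar V^T\bar V+C_J.$$

### G. Proof of Theorem 3

Put $k'=k-r\ge0$ and $\sigma_r=\sigma_r(X)$.

*Lower bound on $\Phi_k$.* It suffices to consider states with $\mathcal E=O(N)$. Lemma 5 shows that
$$\|\bar U\bar V^T-X_{IJ}\|_F^2,\qquad \operatorname{tr}(C_IS_J),\qquad \operatorname{tr}(C_JS_I)$$
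are all $O(N/q)$. In particular, $\sigma_r(\bar U\bar V^T)\ge\sigma_r/2$.

Let $\hat U\hat\Lambda\hat V^T$ be the leading rank-$r$ part of the SVD of $\bar U\bar V^T$. Set
$$P=\bar U^T\hat U\hat\Lambda^{-1/2},\qquad Q=\bar V^T\hat V\hat\Lambda^{-1/2}.$$
Since $P^TQ=I_r$, the matrix $I_k-QP^T$ has rank $k'$. For $K_{ij}'=R_i^T(I_k-QP^T)R_j$,
$$\sum_{\Omega'}\|K_{ij}-K_{ij}'\|_F^2\le\operatorname{tr}(Q^TC_IQ)\operatorname{tr}(P^TC_JP)=O\Big(\frac{N^2}{q^2\sigma_r^2}\Big)=o(N).$$

Concatenate the $K_{ij}$ with $(i,j)\in\Omega'$ into a matrix $\mathbf K_i$, and define $\mathbf K_i'$ similarly. Then $\Gamma_i\succeq\mathbf K_i\mathbf K_i^T$. Also, $\operatorname{tr}\chi(\mathbf K_i\mathbf K_i^T)$ is the squared Frobenius distance from $\mathbf K_i$ to the spectral unit ball. The projection of $\mathbf K_i'$ onto that ball has Frobenius norm at most $\sqrt{k'}$.

Let $T^2=\sum_{\Omega'}\operatorname{tr}(C_iC_j)=O(N)$, with $T\ge0$. The triangle inequality gives
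$$\sum_{i\in I}\operatorname{tr}\chi(\Gamma_i)\ge(T-\sqrt{k'm})_+^2-o(N),$$
and likewise for columns. For all $T,a,b\ge0$,
$$-T^2+(T-a)_+^2+(T-b)_+^2\ge-2ab.$$
Thus (17) yields $\Phi_k\ge-kN-2k'\sqrt{mn}-o(N)$, which is the required bound.

*Upper bound on $\Phi_k$.* The uniform distribution on $\Omega_0$ has asymptotically uniform marginals. Hence $w=(1-o(1))(\sqrt m+\sqrt n)$, and the scalars $\alpha_x$ in (12) are available.

Use a balanced factorization of $X$, so both Gram matrices equal $\Lambda=\operatorname{diag}(\sigma_a(X))$. Let $A_x^*$ be the Gram matrix of the signal factors at the neighbors of $x$. The calculation (7), with $\vartheta=O(1/N)$, gives $A_x^*\succeq q\Lambda/2$ outside $o(N)$ vertices.

Take the free mean coordinates to be the signal factors padded with zeros, and put
$$C_x=\operatorname{diag}\big((A_x^*)^{-1},\,\alpha_xI_{k'}\big).$$
At exceptional vertices, replace the first block by zero. This state is diffuse because
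$$\gamma_{xy}=O\big((qN)^{-1}+(q\sigma_r)^{-2}+\log^{-3/2}N\big).$$
The first block contributes at most $rN+O(N^2/(q\sigma_r)^2)=rN+o(N)$ to $\mathcal E$, and at least $rN-o(N)$ to $\mathcal H$. The second contributes $k'w^2+o(N)$ to each. This matches the lower bound.

Theorem 1 now gives the residual formula. Along any subsequence on which $m/n$ converges, $\varphi(s)$ is a constant multiple of $s^2$, so (18) gives the error formula. For $k<r$, (16) gives $e_k^0/N\to\infty$, and (10) completes the proof. ∎

### H. Proof of Theorem 4

First suppose $\theta_{k+1}$ is bounded. Applying Lemma 5 to the truncated SVD of $X$ gives $e_k^0=O(N)$. We show that
$$\Phi_k/n=\sum_a\theta_a^2-\sum_{a\le k}\lambda(\theta_a)^2+o(1). \tag{19}$$
The difference $\theta^2-\lambda(\theta)^2$ is jointly continuous in $\beta>0$ and $\theta\in[0,\infty]$, so we may calculate with $\beta=m/n$.

We use the identity
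$$\lambda(\theta)=\max_{0\le c,d\le1}\Big\{\theta cd+\sqrt{\beta(1-c^2)}+\sqrt{1-d^2}\Big\}. \tag{20}$$
Maximizing over $d$ leaves $\sqrt{1+\theta^2c^2}+\sqrt{\beta(1-c^2)}$, which is concave in $c^2$. Its maximum occurs at $c=0$ if $\theta\le\beta^{1/4}$, and otherwise at $c^2=(\theta^4-\beta)/(\theta^4+\beta\theta^2)$. Substitution proves (20).

*Lower bound.* Take a state with $\mathcal E=O(N)$. In (17), use monotonicity of $\operatorname{tr}\chi$ to drop omitted neighbors from each $\Gamma_x$. Then apply (13), (14) and Jensen's inequality. Rescale all factors by $(q/n)^{1/4}$, and write $X'=\sqrt{q/n}\,X_{IJ}$. We obtain $(\mathcal E-2\mathcal H)/n\ge\mathcal J-o(1)$, where
$$\begin{aligned}\mathcal J={}&\|\bar U\bar V^T-X'\|_F^2-\operatorname{tr}(C_IC_J)-k(1+\beta)\\
&+\beta\operatorname{tr}\chi(S_J^{1/2}C_IS_J^{1/2}/\beta)+\operatorname{tr}\chi(S_I^{1/2}C_JS_I^{1/2}).\end{aligned}$$

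By continuity, assume $C_I,C_J\succ0$. Add to $C_J$ the matrix $\Delta\succeq0$ that raises all eigenvalues of $S_I^{1/2}C_JS_I^{1/2}$ below one to one. The last term is unchanged. The preceding term equals $\beta\operatorname{tr}\chi(C_I^{1/2}S_JC_I^{1/2}/\beta)$, so it increases by at most $\operatorname{tr}(C_I\Delta)$. Hence $\mathcal J$ does not increase.

Do the same for $C_I$. Both arguments of $\chi$ now have all eigenvalues at least one, and expansion gives
$$\mathcal J=\|X'\|_F^2+\operatorname{tr}(S_IS_J)-2\Big[\langle X',\bar U\bar V^T\rangle+\sqrt\beta\|C_I^{1/2}S_J^{1/2}\|_*+\|C_J^{1/2}S_I^{1/2}\|_*\Big].$$

By dual changes of basis, take $S_I=S_J=\Lambda=\operatorname{diag}(l_1\ge\dots\ge l_k)$. Write $\bar U=P\Lambda^{1/2}$ and $\bar V=Q\Lambda^{1/2}$, where $P,Q$ are contractions. The bracket becomes
$$\Psi(\Lambda)=\operatorname{tr}(P^TX'Q\Lambda)+\sqrt\beta\|(I-P^TP)^{1/2}\Lambda\|_*+\|(I-Q^TQ)^{1/2}\Lambda\|_*.$$
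For fixed $P,Q$, this is sublinear in $\Lambda$.

Let $\Pi_p$ project onto the first $p$ coordinates, and let $c_a,d_a$ be the singular values of $P\Pi_p,Q\Pi_p$. With $\theta_a'=\sigma_a(X')$, the trace inequality for a product of three matrices and (20) give
$$\Psi(\Pi_p)\le\sum_{a\le p}\Big[\theta_a'c_ad_a+\sqrt{\beta(1-c_a^2)}+\sqrt{1-d_a^2}\Big]\le\sum_{a\le p}\lambda(\theta_a').$$
Since $\Lambda=\sum_p(l_p-l_{p+1})\Pi_p$ with $l_{k+1}=0$, we get $\Psi(\Lambda)\le\sum_al_a\lambda(\theta_a')$. Therefore
$$\mathcal J\ge\sum_a\theta_a'^2-\sum_{a\le k}\lambda(\theta_a')^2.$$
Incoherence gives $\theta_a'=(1-o(1))\theta_a$. The continuity noted above proves the lower bound in (19).

*Upper bound.* Let $(c_a,d_a)$ maximize (20) at $\theta_a$, and put $l_a=\lambda(\theta_a)$. Take column $a$ of $\bar U$ to be $(n/q)^{1/4}\sqrt{l_a}\,c_a$ times the $a$th left singular vector of $X$, or zero if $a>r$. Set
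$$C_i=m^{-1}\sqrt{n/q}\,\operatorname{diag}\big(l_a(1-c_a^2)\big).$$
Define the column side analogously, using $d_a$ and $n^{-1}$. This state is $O(1/N)$-flat, because its means are linear images of incoherent rows and its covariances are constant on each side.

Replace every sum over neighbors by $q$ times the sum over the opposite side. The objective then equals $n[\sum_a\theta_a^2-\sum_{a\le k}l_a^2]=O(N)$. The calculation in (4) shows that the corresponding energy is $O(N)$.

By (13) and (14), returning to $\Omega$ changes both $\mathcal E$ and $\mathcal H$ by $o(N)$. For $\mathcal H$, use
$$|\operatorname{tr}\Gamma^{1/2}-\operatorname{tr}\Gamma'^{1/2}|\le\sqrt{k\|\Gamma-\Gamma'\|_*}.$$
Flatness also gives $\operatorname{tr}(\Sigma_i\Sigma_j)=O(1/(qN))$, so the state is diffuse. This proves (19).

*Part 1.* If $\theta_k$ is bounded, apply Theorem 1 and subtract (19) at ranks $k-1$ and $k$.

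If $\theta_k\to\infty$, use (10), (16) and the truncated SVD of $X$. For $p=k-1$ and $p=k$, they give
$$e_p-\|G\|_\Omega^2=n\sum_{a>p}\theta_a^2+o(n\theta_k^2).$$
Subtraction proves the claim, since $\lambda(\theta_k)/\theta_k\to1$.

*Part 2.* Apply (18), with $\varphi(s)$ the limit of
$$\sum_a\theta_a^2-s^2\sum_{a\le k}\lambda(\theta_a/s)^2.$$
A retained component contributes $-(1+\beta)s^2-\beta s^4/\theta^2$ above the transition and $\theta^2-(1+\sqrt\beta)^2s^2$ below it. The values and first derivatives agree at the transition. In both cases, its contribution to $\varphi(1)-\varphi'(1)$ is $L(\theta)$. This proves (5). The bound on $I\times J$ follows from (15).

*Part 3.* We have $L(\theta)<\theta^2$ exactly when $\theta>\theta_*$, which is equivalent to $\lambda(\theta)>\lambda_*$. By Part 1, the rule keeps all components with limit above $\theta_*$ and discards all those with limit below it. At equality, the two limiting costs coincide.

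The rule therefore minimizes the limit in (5). Ranks with $\theta_{k+1}\to\infty$ have diverging normalized error by (16). ∎
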